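# Uniform Stability without Convexity: A Characterization by Polytopes

Claude

*Autonomous unpublished manuscript*

## Abstract

Attia and Koren (2022) showed how to make empirical risk minimization uniformly stable when the losses are smooth and convex. We ask in which normed spaces smooth *non-convex* losses can be minimized stably, and in which spaces smooth convex losses need *no stabilization*. For every norm, both properties hold when, and only when, the unit ball is close to a polytope with few vertices.

If the ball is within a factor $R$ of a polytope with $N$ vertices, a randomized algorithm reaches optimization error $\varepsilon$ on all smooth Lipschitz losses with uniform stability $O(R^2\log N/(\varepsilon n))$. On the simplex it matches the optimal trade-off for linear losses. Conversely, stability $K/(\varepsilon n)$ forces a polytope with both $R^2$ and $\log N$ of order $\tilde O(K)$. So does excess risk $\sqrt{K/n}$ for all empirical minimizers of smooth convex losses. We also find the optimal trade-off up to constants for all $\ell_p$ norms, and up to logarithmic factors for all symmetric norms.

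## 1 Introduction

Let $S=(z_1,\dots,z_n)$ be a sample from an unknown distribution. Write $F_S(x)=\frac1n\sum_i\ell(x;z_i)$ for the empirical risk and $F(x)=\mathbb E\,\ell(x;z)$ for the population risk. Suppose that an algorithm $\mathcal A$ minimizes $F_S$ to within $\varepsilon$, and that replacing one example moves its loss at any test point by at most $\gamma$. Then

$$\mathbb E\,F(\mathcal A(S))-\min F\le\varepsilon+\gamma. \tag{1}$$

The second property is *uniform stability* (Bousquet and Elisseeff, 2002). The best relation between $\varepsilon$ and $\gamma$ measures how much this route to generalization can deliver.

Attia and Koren (2022) study the relation for smooth convex losses. By regularizing, they obtain first-order methods with $\varepsilon\gamma=\tilde O(1/n)$ in Euclidean space and $\varepsilon\gamma=\tilde O(\log d/n)$ on the simplex. Their approach rests on two premises. Stabilization is needed, because an arbitrary empirical minimizer may overfit. Convexity makes it possible, because a small regularizer then yields a strongly convex objective.

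They also point out a difficulty outside Euclidean space: natural regularizers, such as $\|x\|_p^2$ for $p<2$, are not smooth. Our starting point is that a shortage of smooth curved functions restricts the *losses* as well. We determine the geometries in which this restriction removes the two premises, and find that they disappear together.

### 1.1 Contributions

**Stable minimization of non-convex losses.** Our first result is an algorithm that regularizes the distribution of its output.

**Theorem 1 (informal).** *Let the domain be a polytope with $N$ vertices and diameter $D$ in any norm. For losses that are $G$-Lipschitz and $\beta$-smooth on it, convex or not, Algorithm 1 has optimization error $\varepsilon$ and uniform stability*
$$O\!\left(\frac{(GD+\beta D^2)^2\log N}{\varepsilon n}\right).$$

The formal statement is Theorem 5. On the simplex, with $G$ and $\beta$ constant, the bound is optimal even for linear losses. For comparison, the Gibbs distribution on a net has stability $\tilde O(d/(\varepsilon n))$. Restricting it to sparse points gives $O(\log d/(\varepsilon^2n))$, which yields only the rate $n^{-1/3}$ in (1).

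**A converse for every norm.** Our main result is that polytopes are the only source of this behavior. For a norm with unit ball $B$, let

$$P=\inf\{R^2\log N:\ B\subseteq Q\subseteq RB\text{ for some polytope }Q\text{ with }N\text{ vertices}\}.$$

**Theorem 2 (informal).** *Consider minimization over $B$ of losses that are $1$-Lipschitz and $1$-smooth on $\mathbb R^d$. Let $K$ be the best constant in any one of the following statements.*

- *Non-convex losses can be minimized to error $\varepsilon$ with stability $K/(\varepsilon n)$.*
- *Non-convex losses can be learned, by any method, with excess risk $\sqrt{K/n}$.*
- *On convex losses, every empirical minimizer has excess risk $\sqrt{K/n}$.*

*Then $K=O(P)$ and $P=O(K^2\log^3(2+K))$. Neither exponent can be improved.*

The formal statement is Theorem 8. In particular, if one of the three constants is polylogarithmic in $d$, then all are. This happens exactly when $B$ is within a polylogarithmic factor of a polytope with quasi-polynomially many vertices.

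The converse requires constructing smooth losses in a space about which nothing is known, so we cannot use its norm as a building block. We use the assumed learner to find many linear functionals of which only a few can be large at once. The maximum of such functionals can be smoothed cheaply.

**Examples.** Let $1/p+1/q=1$. For smooth non-convex losses and $\gamma$ below a constant, the least error at stability $\gamma$ is $\Theta(\min\{1,\kappa/(\gamma n)\})$, where $\kappa$ is as follows (Theorem 9).

| Geometry | $\kappa$ |
|---|---|
| $\ell_p$, $1\le p\le2$ | $\min\{q,\log d\}\,d^{2/q}$ |
| $\ell_p$, $2\le p\le\infty$ | $d$ |
| Schatten-$p$ on $d\times d$ matrices, $1\le p\le2$ | $d^{1+2/q}$ |

The same theorem gives a formula for every symmetric norm, up to logarithmic factors.

**Open problems.** For general norms we determine $K$ only up to a quadratic gap. Appendix B shows that no function of $P$ can close it, and a finer invariant would be of interest. Also, Algorithm 1 is not efficient. Accurate non-convex minimization on the simplex is NP-hard (Motzkin and Straus, 1965), but one may ask for an efficient conversion given a global optimization oracle.

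### 1.2 Related work

The trade-off between stability and optimization error was formulated by Chen, Jin and Yu (2018). Vary, Martínez-Rubio and Rebeschini (2024) extended the conversion of Attia and Koren (2022) to $\ell_p$ geometry, again for convex losses. For non-convex losses, Hardt, Recht and Singer (2016) bound the stability of SGD without a guarantee of global optimality. Global guarantees come from Gibbs distributions (McSherry and Talwar, 2007; Raginsky, Rakhlin and Telgarsky, 2017) and from random perturbations (Suggala and Netrapalli, 2020). On continuous domains these bounds are polynomial in $d$.

Shalev-Shwartz et al. (2009) and Feldman (2016) showed that empirical minimizers of convex losses can overfit. Carmon, Livni and Yehudayoff (2023) gave nearly matching upper bounds for Lipschitz losses. Our lower bounds use Feldman's idea of indexing losses by random subsets of a packing. His smooth construction is smooth on the ball, whereas our upper bounds require smoothness on the enclosing polytope.

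Sampling the vertices of a polytope is Maurey's method (Pisier, 1981). It approximates smooth functions with error $O(1/k)$ from $k$ samples. This was used in global optimization by de Klerk, den Hertog and Elabwabi (2008), and in private optimization by González, Guzmán and Paquette (2024). The latter also telescope over dyadic sample sizes, following Blanchet and Glynn (2015). We need increments that are small *pointwise*, and obtain them by random halving. Entropy at several scales appears in Audibert and Bousquet (2007), and as a regularizer in Asadi and Abbe (2020).

The converse combines sample compression (Littlestone and Warmuth, 1986) with dual smoothing (Nesterov, 2005). It is similar in purpose to the universality theorem of Srebro, Sridharan and Tewari (2011), which extracts a regularizer from an online learner for convex losses.

## 2 Preliminaries

The letters $c,C$ denote positive universal constants whose values may change. Data distributions are finitely supported, which avoids questions of measurability.

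### 2.1 Smoothness and strong convexity

Fix a norm $\|\cdot\|$ on $\mathbb R^d$, with unit ball $B$ and dual norm $\|\cdot\|_*$. A function $f$ is $\beta$-smooth on a convex set if $\|\nabla f(x)-\nabla f(y)\|_*\le\beta\|x-y\|$ there. This implies

$$|f(y)-f(x)-\nabla f(x)\cdot(y-x)|\le\tfrac\beta2\|y-x\|^2. \tag{2}$$

A function $\Psi$ is $\lambda$-strongly convex with respect to a seminorm $|\cdot|$ if, for $t\in[0,1]$,
$$\Psi((1-t)a+ta')\le(1-t)\Psi(a)+t\Psi(a')-\tfrac\lambda2t(1-t)|a-a'|^2.$$
If $a$ minimizes $\Psi$ on a convex set containing $a'$, letting $t\to0$ gives

$$\Psi(a')\ge\Psi(a)+\tfrac\lambda2|a-a'|^2. \tag{3}$$

We use four standard facts.

- **(F1)** $\mathrm{KL}(\cdot\|\nu)$ is $1$-strongly convex with respect to $\|\cdot\|_1$ on probability vectors (Pinsker's inequality).
- **(F2)** For $1<p\le2$, the function $\|\cdot\|_p^2$ is $2(p-1)$-strongly convex with respect to $\|\cdot\|_p$ (Ball, Carlen and Lieb, 1994).
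- **(F3)** $\mathbb E_\rho W\le\mathrm{KL}(\rho\|\nu)+\log\mathbb E_\nu e^W$ (the Donsker–Varadhan inequality).
- **(F4)** Let $m$ be the largest dimension of a subspace of $(\mathbb R^d,\|\cdot\|_*)$ that is $2$-isomorphic to a Euclidean space. Then $m\ge c\log(2d)$ and $m\ge c\,(\mathbb E\|g\|_*/\max_{\|u\|_2=1}\|u\|_*)^2$, where $g$ is a standard Gaussian vector. This is the Dvoretzky–Milman theorem (Milman and Schechtman, 1986).

### 2.2 Algorithmic stability

**Definition 3.** A randomized algorithm $\mathcal A$ is *$\gamma$-uniformly stable* if, whenever $S$ and $S'$ differ in one example,
$$\sup_z|\mathbb E\,\ell(\mathcal A(S);z)-\mathbb E\,\ell(\mathcal A(S');z)|\le\gamma.$$
Its *optimization error* on a domain $\mathcal X$ is $\sup_S[\mathbb E\,F_S(\mathcal A(S))-\min_{\mathcal X}F_S]$.

Inequality (1) holds with these definitions (Hardt, Recht and Singer, 2016).

### 2.3 Sampling schemes

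It is convenient to work with a generalization of polytopes. Let $V_1,\dots,V_L\subset\mathbb R^d$ be finite sets, and let $\nu$ be a distribution of full support on $V=V_1\times\dots\times V_L$. For a product distribution $\rho$ on $V$, put $x(\rho)=\mathbb E_{v\sim\rho}[v_1+\dots+v_L]$.

**Definition 4.** For $\sigma,H>0$, these data form a *$(\sigma,H)$-scheme* for a compact set $\mathcal X$ if

- $\sum_l\operatorname{diam}(V_l)^2\le\sigma^2$, and
- every point of $\mathcal X$ equals $x(\rho)$ for a product distribution $\rho$ with $\mathrm{KL}(\rho\|\nu)\le H$.

The *hull* of the scheme is $\operatorname{conv}V_1+\dots+\operatorname{conv}V_L$.

Three rules follow directly from the definition.

- *Vertices.* A polytope with $N$ vertices and diameter $D$ is the hull of a $(D,\log N)$-scheme for any compact subset of it. Take $L=1$ and $\nu$ uniform.
- *Replication.* Taking $m$ independent copies, each scaled by $1/m$, turns a $(\sigma,H)$-scheme into a $(\sigma/\sqrt m,mH)$-scheme.
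- *Sums.* Concatenating schemes for $\mathcal X$ and $\mathcal X'$ gives a scheme for $\mathcal X+\mathcal X'$. The values of $\sigma^2$ add, as do those of $H$.

## 3 Stable minimization of non-convex losses

Fix a $(\sigma,H)$-scheme for $\mathcal X$ with hull $Q$. Let $\mathcal P$ be the compact set of product distributions $\rho$ with $x(\rho)\in\mathcal X$ and $\mathrm{KL}(\rho\|\nu)\le H$. For a probability measure $\mu$ on $\mathcal P$, define

$$\mu(f)=\int f(x(\rho))\,d\mu(\rho),\qquad p_j(\mu)=\int\rho^{\otimes2^j}\,d\mu(\rho).$$

Thus $p_j(\mu)$ is the law of $2^j$ draws from a random $\rho$. Our regularizer is

$$\Omega(\mu)=\sum_{j\ge0}2^{-3j/2}\,\mathrm{KL}\big(p_j(\mu)\,\big\|\,\nu^{\otimes2^j}\big).$$

Let $c_0=\sum_{j\ge0}2^{-j/2}=2+\sqrt2$.

> **Algorithm 1: Multiscale regularized ERM**
>
> **Input:** a sample $S$, a $(\sigma,H)$-scheme for $\mathcal X$, and an accuracy $\varepsilon$.
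>
> 1. Set $\lambda=\varepsilon/(c_0H)$.
> 2. Let $\mu_S$ minimize $\mu(F_S)+\lambda\Omega(\mu)$ over probability measures on $\mathcal P$.
> 3. Draw $\rho\sim\mu_S$ and output $x(\rho)$.

The risk is linear in $\mu$, so step 2 is a convex problem whatever the losses are. We will show that smoothness makes this linear function Lipschitz in a seminorm for which $\Omega$ is strongly convex.

**Theorem 5.** *Suppose that every loss is $\beta$-smooth on $Q$ and, after subtracting a constant, has absolute value at most $b$ on $Q$. Let $\Gamma=\max\{b,\beta\sigma^2/4\}$. Then:*

*(i) Algorithm 1 is $24\,\Gamma^2H/(\varepsilon n)$-uniformly stable.*

*(ii) Its optimization error is at most $\varepsilon$.*

*(iii) The worst minimizer of $F_S$ over $\mathcal X$ has expected excess risk at most $5\Gamma\sqrt{H/n}$.*

Theorem 1 is the case $\sigma=D$, $H=\log N$, $b=GD$. Subtracting constants from the losses affects none of the claims, so we assume $|\ell|\le b$ on $Q$. The proof uses two lemmas. The first expands a smooth function into polynomials with rapidly decaying coefficients.

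**Lemma 6.** *Let $f$ be $\beta$-smooth on $Q$ with $|f|\le b$. There are functions $w_j:V^{2^j}\to\mathbb R$ with $\|w_j\|_\infty\le\Gamma2^{-j}$ such that, for every product distribution $\rho$,*
$$f(x(\rho))=\sum_{j\ge0}\mathbb E_{\rho^{\otimes2^j}}[w_j].$$

*Proof.* For $\mathbf v=(v^1,\dots,v^k)\in V^k$, let $\bar{\mathbf v}=\frac1k\sum_{i,l}v^i_l\in Q$. Put $w_0(\mathbf v)=f(\bar{\mathbf v})$.

Let $k=2^j$ with $j\ge1$, and fix $\mathbf v\in V^k$. For each $i\le k/2$ and $l\le L$, keep one of $v_l^{2i-1}$ and $v_l^{2i}$ according to an independent uniform sign $s_{il}$. The retained vectors form a tuple $\mathbf v'\in V^{k/2}$, and
$$\bar{\mathbf v}'=\bar{\mathbf v}+\sum_{i,l}s_{il}\,\frac{v_l^{2i-1}-v_l^{2i}}{k}.$$
Define $w_j(\mathbf v)=f(\bar{\mathbf v})-\mathbb E_sf(\bar{\mathbf v}')$.

Add the signed terms one at a time. Each partial sum is a conditional expectation of $\bar{\mathbf v}'$, so it lies in $Q$. Apply (2) at each step. The linear terms have mean zero, and therefore
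$$|w_j(\mathbf v)|\le\frac\beta2\cdot\frac k2\cdot\frac{\sigma^2}{k^2}=\frac{\beta\sigma^2}{4k}. \tag{4}$$

Since $\rho$ is a product distribution, $\mathbf v\sim\rho^{\otimes k}$ implies $\mathbf v'\sim\rho^{\otimes k/2}$. Hence the terms of the series up to index $j$ telescope to $\mathbb E_{\rho^{\otimes2^j}}f(\bar{\mathbf v})$. By the law of large numbers, this tends to $f(x(\rho))$. ∎

Define $\Delta(\mu,\mu')=\sum_j2^{-j}\|p_j(\mu)-p_j(\mu')\|_1$. Integrating Lemma 6 gives, for every loss $f$,

$$|\mu(f)-\mu'(f)|\le\Gamma\,\Delta(\mu,\mu'). \tag{5}$$

**Lemma 7.** *The regularizer $\Omega$ is weakly continuous, takes values in $[0,c_0H]$, and is $(1/c_0)$-strongly convex with respect to $\Delta$.*

*Proof.* Convexity of relative entropy gives $\mathrm{KL}(p_j(\mu)\|\nu^{\otimes2^j})\le2^jH$. This bounds the range and shows that the series converges uniformly. Each term is weakly continuous, so the sum is too.

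The maps $p_j$ are affine. Strong convexity therefore follows from (F1) and the Cauchy–Schwarz inequality
$$\Delta(\mu,\mu')^2\le c_0\sum_j2^{-3j/2}\|p_j(\mu)-p_j(\mu')\|_1^2.\qquad∎$$

*Proof of Theorem 5.* The minimizer $\mu_S$ exists by weak compactness. Compare it with a point mass representing a minimizer of $F_S$. This gives $\mu_S(F_S)\le\min_{\mathcal X}F_S+\lambda c_0H$, which is (ii).

For (i), let $S,S'$ be neighbors and write $\Delta=\Delta(\mu_S,\mu_{S'})$. Apply (3) to both regularized objectives and add the results. Together with (5), this gives
$$\frac\lambda{c_0}\Delta^2\le\mu_{S'}(F_S-F_{S'})-\mu_S(F_S-F_{S'})\le\frac{2\Gamma}n\Delta.$$
By (5) again, the stability is at most $\Gamma\Delta\le2c_0^2\Gamma^2H/(\varepsilon n)$, and $2c_0^2<24$.

For (iii), let $W_j$ be the population mean minus the sample mean of the functions $w_j$ attached to the losses. Put $b_j=\Gamma2^{-j}$. Hoeffding's lemma gives $\mathbb E_Se^{\theta W_j(\mathbf v)}\le e^{\theta^2b_j^2/(2n)}$ for each $\mathbf v$. By (F3) and Jensen's inequality,
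$$\mathbb E_S\sup_{\rho\in\mathcal P}\mathbb E_{\rho^{\otimes2^j}}W_j\le\inf_{\theta>0}\left(\frac{2^jH}\theta+\frac{\theta b_j^2}{2n}\right)=2^{-j/2}\,\Gamma\sqrt{\frac{2H}n}.$$
Summing over $j$ yields $\mathbb E\sup_{\mathcal X}(F-F_S)\le5\Gamma\sqrt{H/n}$.

If $\hat x$ minimizes $F_S$ and $x^\star$ minimizes $F$, then
$$F(\hat x)-F(x^\star)\le\sup_{\mathcal X}(F-F_S)+(F_S-F)(x^\star).$$
The last term has mean zero. ∎

*Remark.* When $\mathcal X$ is a polytope, one can restrict $\mathcal P$ to empirical distributions of $k$ vertices, where $k\ge\beta D^2/\varepsilon$ is a power of two. The stability proof is unchanged, and by (4) the error grows by at most $\varepsilon/4$. The algorithm then evaluates $F_S$ at no more than $N^k$ points.

## 4 A characterization for general norms

From now on the domain is $B$. Let $\mathcal L$ be the class of all functions that are $1$-Lipschitz and $1$-smooth on $\mathbb R^d$. We identify an example with its loss in $\mathcal L$ and consider three quantities.

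- $\mathrm{Opt}(n,\gamma)$ is the infimum of the optimization error over $\gamma$-uniformly stable algorithms.
- $\mathrm{Learn}(n)$ is the minimax expected excess risk over all algorithms.
- $\mathrm{Erm}(n)$ is the expected excess risk of the worst empirical minimizer, maximized over distributions on the *convex* members of $\mathcal L$.

The constants of Theorem 2 are
$$K_{\rm stab}=\sup_{n,\gamma}n\gamma\,\mathrm{Opt}(n,\gamma),\qquad K_{\rm learn}=\sup_nn\,\mathrm{Learn}(n)^2,\qquad K_{\rm erm}=\sup_nn\,\mathrm{Erm}(n)^2.$$

**Theorem 8.** *For every norm on $\mathbb R^d$ and each $K\in\{K_{\rm stab},K_{\rm learn},K_{\rm erm}\}$:*

*(i) $c\log(2d)\le K\le CP$.*

*(ii) There is a polytope $Q$ with $N$ vertices and $B\subseteq Q\subseteq RB$, where*
$$R^2\le CK\log(2+K),\qquad\log N\le CK\log^2(2+K).$$
*In particular, $P\le CK^2\log^3(2+K)$.*

For specific norms the same tools give more precise answers. We prove the following in Appendix A.

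**Theorem 9.** *Let $d\ge2$.*

*(i) For the norms and values of $\kappa$ in the table of Section 1.1, and for all $n$ and $\gamma\le c$,*
$$c\min\{1,\kappa/(\gamma n)\}\le\mathrm{Opt}(n,\gamma)\le C\min\{1,\kappa/(\gamma n)\}.$$

*(ii) Suppose that the norm is invariant under permutations and sign changes of the coordinates. Put $\phi(j)=\|e_1+\dots+e_j\|_*$ and*
$$\kappa=\max_{1\le m\le d}\ \min_{1\le j\le m}\ j\,\phi(m)^2/\phi(j)^2.$$
*Then all three constants lie between $c\kappa/\log d$ and $C\kappa\log^3d$.*

We begin with the upper bound.

**Lemma 10.** *If $B$ has a $(\sigma,H)$-scheme with $\sigma\ge1$, then all three constants are at most $C\sigma^2H$. Moreover, $K_{\rm learn}\le4K_{\rm stab}$.*

*Proof.* Let $\chi(0)=0$ and $\chi'(t)=\min\{1,(2-|t|)_+\}$. For $f\in\mathcal L$, the function $\chi(f-f(0))$ agrees with $f-f(0)$ on $B$. On all of $\mathbb R^d$ it is $2$-smooth and bounded by $3/2$.

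Replicate the scheme $\lceil\sigma^2\rceil$ times to get a $(1,2\sigma^2H)$-scheme. Theorem 5, applied to the clipped losses with $\Gamma=3/2$, bounds $K_{\rm stab}$ and $K_{\rm erm}$. Taking $\gamma=\sqrt{K_{\rm stab}/n}$ in (1) gives the last claim. ∎

All our lower bounds come from one kind of object.

**Definition 11.** Let $M\ge2$ and $\Lambda\ge1$. An *$(M,\Lambda)$-family* consists of points $x_1,\dots,x_M\in B$ and functions $f_z:\mathbb R^d\to[0,\infty)$, one for each $z\subseteq[M]$. Each $f_z$ is convex, $1$-Lipschitz and $\Lambda$-smooth, and satisfies
$$f_z(0)=0,\qquad f_z(x_j)=0\ \text{ for }j\notin z,\qquad f_z(x_j)\ge\tfrac1{32}\ \text{ for }j\in z.$$

**Lemma 12.** *If an $(M,\Lambda)$-family exists, then $K_{\rm erm}$ and $K_{\rm learn}$ are at least $c\log M/\Lambda^2$. Also, for $\gamma\le c/\Lambda$,*
$$\mathrm{Opt}(n,\gamma)\ge c\min\left\{\frac1\Lambda,\ \frac{\log M}{\Lambda^2\gamma n}\right\}.$$

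*Proof.* Let $t_0=\lfloor\log_2M\rfloor$. For $t\le t_0$ we have
$$1-(1-2^{-t})^M\ge1-1/e. \tag{6}$$

*Empirical minimizers.* Use the loss $f_z/\Lambda$ with $z$ uniform, and take $n=t_0$. By (6), with probability at least $1/2$ some $j$ belongs to none of the sampled sets. Then $x_j$ has zero empirical risk and population risk at least $1/(64\Lambda)$. Since $F(0)=0$, the bound on $K_{\rm erm}$ follows.

*Disjoint bumps.* Map $\mathbb R^d$ into Euclidean space by $\Phi(x)=2^{-M/2}(f_z(x))_z$. This map is $1$-Lipschitz, and its derivative is $\Lambda$-Lipschitz in operator norm. For $i\ne j$, half of the sets $z$ contain exactly one of $i,j$. Hence
$$\|\Phi(x_i)-\Phi(x_j)\|_2\ge\frac1{32\sqrt2}>2\tau,\qquad\tau=\frac1{100}.$$

The function $\psi(y)=(\tau^2-\|y\|_2^2)_+^2/(8\tau^2)$ is continuously differentiable. Its gradient has norm at most $1$, and so does its Hessian off the sphere of radius $\tau$. A signed sum of disjointly supported translates of $\psi$ is therefore $1$-Lipschitz and $1$-smooth. Put
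$$\varphi_j(x)=\frac{\psi(\Phi(x)-\Phi(x_j))}{2\Lambda},\qquad h=\frac{\tau^2}{16\Lambda}.$$
The $\varphi_j$ have disjoint supports, take values in $[0,h]$, and satisfy $\varphi_j(x_j)=h$. By the chain rule, $\ell_s=-\sum_js_j\varphi_j$ belongs to $\mathcal L$ for every $s\in\{\pm1\}^M$.

*Learning.* Draw $J$ uniformly from $[M]$. The examples are $\ell_s$ with $s_J=1$ and the other signs uniform, so $F=-\varphi_J$. Take $n=t_0$.

Given the sample, $J$ is uniform on the set $I$ of coordinates that equal $1$ in every example. We have $|I|\ge2$ with probability at least $1-(1-1/M)^{M-1}\ge1/2$. Since $\sum_j\varphi_j\le h$, every algorithm satisfies
$$\mathbb E\,\varphi_J(\mathcal A(S))\le h\,\mathbb E[1/|I|]\le3h/4.$$
Thus $\mathrm{Learn}(t_0)\ge h/4$, which bounds $K_{\rm learn}$.

*Stability.* Let $\gamma\le h/8$. Put $t=\min\{t_0,n\}$ and $k=\lfloor\min\{n/t,\,h/(8\gamma)\}\rfloor\ge1$. Draw independent uniform sign vectors $s^1,\dots,s^t$. Let $S$ contain $k$ copies of each $\ell_{s^i}$, padded with zero losses. Evaluating at the points $x_j$ and using (6),
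$$\mathbb E\min_BF_S\le-\frac{hk}n\,\mathbb E\max_j\sum_is^i_j\le-\frac{hk}n\Big(1-\frac2e\Big)t\le-\frac{hkt}{4n}.$$

If the $i$th block is replaced by zero losses, the output becomes independent of $s^i$, and its expected loss on $\ell_{s^i}$ is zero. This takes $k$ replacements. So a $\gamma$-stable algorithm has $\mathbb E\,\ell_{s^i}(\mathcal A(S))\ge-k\gamma\ge-h/8$. Its optimization error is therefore at least
$$\frac{hkt}{8n}\ge\frac h{16}\min\left\{1,\frac{ht}{8\gamma n}\right\}.$$
If $t=n$, the minimum equals $1$. Otherwise $t=t_0\ge\frac12\log M$. ∎

With $\varphi_j$ equal to the $j$th coordinate and $h=1$, the last argument applies to linear losses on the simplex. This gives the optimality claimed after Theorem 1.

Euclidean subspaces of the dual provide one source of families. The next lemma adapts the construction of Feldman (2016) and is proved in Appendix A.

**Lemma 13.** *With $m$ as in (F4), there is an $(M,1)$-family with $\log M\ge m/8$.*

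For the converse we must build a family knowing only that no good polytope exists. This takes three steps. The first finds functionals that are rarely large at any given point.

**Lemma 14.** *For $R\ge1$ and $\delta\in(0,1)$, at least one of the following holds.*

*(a) There is a polytope $Q$ with $B\subseteq Q\subseteq2RB$ and at most $2\lceil\delta^{-1}d\log(5R)\rceil$ vertices.*

*(b) There is a nonempty finite set $U$ of dual unit vectors such that, for each $x\in B$, at most a $\delta$ fraction of $u\in U$ satisfy $|u\cdot x|>1/R$.*

*Proof.* Start with a $1/(2R)$-net of the dual unit sphere, of size at most $(5R)^d$. As long as some $x\in B$ has $|u\cdot x|>1/R$ for more than a $\delta$ fraction of the remaining vectors $u$, record $x$ and delete those vectors. If the process stops at a nonempty set, (b) holds.

Otherwise the net is exhausted within $\lceil\delta^{-1}d\log(5R)\rceil$ steps. Every dual unit vector $u$ then has $|u\cdot x|\ge1/(2R)$ for some recorded $x$. Comparing support functions shows that the convex hull of the points $\pm2Rx$ contains $B$. ∎

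The second step turns a bound on the *fraction* of large functionals into a bound on their *number*. Crucially, this number does not depend on $M$ or $d$.

Call a map $\xi$ from $t$-tuples of dual unit vectors to $B$ a *$(t,R)$-learner* if, for every finitely supported distribution $\pi$ on such vectors, with mean $\bar u$,
$$\mathbb E_{T\sim\pi^t}[\bar u\cdot\xi(T)]\ge\|\bar u\|_*-1/R.$$

**Lemma 15.** *Suppose that a $(t,R)$-learner exists and that (b) holds with $\delta=1/(4M^2)$. Then there are dual unit vectors $u_1,\dots,u_M$ and points $x_1,\dots,x_M\in B$ such that:*

*(i) $u_j\cdot x_j=1$, and $|u_i\cdot x_j|\le1/R$ for $i\ne j$.*

*(ii) For each $x\in B$, at most $r=tR$ indices $j$ satisfy $|u_j\cdot x|>4/R$.*

*Proof.* Fix a norming point in $B$ for each element of $U$. Draw $u_1,\dots,u_M$ independently and uniformly from $U$, and let $x_j$ be the norming point of $u_j$. Then (i) fails with probability at most $M^2\delta=1/4$.

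For each of the $(2M)^t$ signed index sequences $\omega=((s_1,j_1),\dots,(s_t,j_t))$, put
$$\xi_\omega=\xi(s_1u_{j_1},\dots,s_tu_{j_t}).$$
This point is independent of the vectors whose indices do not occur in $\omega$. The probability that at least $t$ of those vectors satisfy $|u_j\cdot\xi_\omega|>1/R$ is at most $(M\delta)^t=(4M)^{-t}$. The union over all $\omega$ has probability at most $2^{-t}\le1/2$. We may therefore fix a draw for which (i) holds and
$$\#\{j:|u_j\cdot\xi_\omega|>1/R\}\le2t\quad\text{for every }\omega. \tag{7}$$

Now take any $x\in B$ for which $J=\{j:|u_j\cdot x|>4/R\}$ is nonempty. Let $\pi$ be the law of $\operatorname{sign}(u_j\cdot x)\,u_j$ for $j$ uniform in $J$. Its mean satisfies $\|\bar u\|_*\ge\bar u\cdot x\ge4/R$. By the learner's guarantee, $\bar u\cdot\xi_\omega\ge3/R$ for some $\omega$. On the other hand, (7) gives
$$\bar u\cdot\xi_\omega\le\frac1R+\frac{2t}{|J|}.$$
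Hence $|J|\le tR$. ∎

The third step smooths the maximum of these functionals. Entropic smoothing alone would give smoothness of order $\log M$, which is too large. We use entropy for the many small values and an $\ell_p$ term for the few large ones.

**Lemma 16.** *Suppose that (i) and (ii) of Lemma 15 hold with $M\ge2$, $R\ge4$ and $r\ge8$. Then there is an $(M,\Lambda)$-family with*
$$\Lambda\le C\left(\log r+\frac{\log M}{R^2}\right).$$

*Proof.* Put $u_0=0$, $\alpha=\log r\ge2$, $p=\alpha/(\alpha-1)$ and $E=\log(M+1)$. For $a\in\mathbb R^{M+1}$ write $u(a)=\sum_{j=0}^Ma_ju_j$. Given $x\in B$, split the indices according to (ii) and apply Hölder's inequality to the large ones. Since $r^{1/\alpha}=e$, taking the supremum over $x$ gives
$$\|u(a)\|_*\le e\|a\|_p+\frac4R\|a\|_1. \tag{8}$$

On probability vectors, the function $\Psi(a)=\|a\|_p^2+\mathrm{KL}(a\|\mathrm{uniform})/E$ takes values in $[0,2]$. Define
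$$g_z(x)=\max_a\ \big[u(a)\cdot x-\Psi(a)/8\big],$$
where $a$ ranges over probability vectors supported on $z\cup\{0\}$. The maximizer $a(x)$ is unique. Thus $g_z$ is convex and differentiable, with gradient $u(a(x))$ of dual norm at most $1$.

For $x,y\in\mathbb R^d$, let $w=a(x)-a(y)$. Apply the argument of (3) at both maximizers, using (F1) and (F2), and add the results:
$$\frac18\left(\frac{\|w\|_p^2}\alpha+\frac{\|w\|_1^2}E\right)\le u(w)\cdot(x-y)\le\|u(w)\|_*\|x-y\|.$$
By (8) and Cauchy–Schwarz,
$$\|u(w)\|_*^2\le\left(e^2\alpha+\frac{16E}{R^2}\right)\left(\frac{\|w\|_p^2}\alpha+\frac{\|w\|_1^2}E\right).$$
Together these show that $g_z$ is $\Lambda_0$-smooth, with $\Lambda_0=8(e^2\alpha+16E/R^2)$.

We have $g_z(0)\le0$. By (i), $g_z(x_j)\ge3/4$ for $j\in z$, and $g_z(x_j)\le1/R\le1/4$ for $j\notin z$. Let $\eta(0)=0$ and $\eta'(t)=\min\{1,t_+\}$. Then the functions $f_z=\eta(g_z-1/4)$ form an $(M,\Lambda_0+1)$-family. ∎

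*Proof of Theorem 8.* A polytope in the definition of $P$ gives a $(2R,\log N)$-scheme for $B$. So Lemma 10 yields $K\le CP$. Lemmas 12 and 13, with (F4), yield $K_{\rm learn},K_{\rm erm}\ge c\log(2d)$. Since $K_{\rm learn}\le4K_{\rm stab}$, this proves (i).

By the same inequality, it suffices to prove (ii) for $K=K_{\rm learn}$ and $K=K_{\rm erm}$. Because $K\ge c$, we may replace $K$ by $\max\{K,2\}$. For a large constant $C_0$, set
$$R=\big\lceil C_0\sqrt{K\log K}\,\big\rceil,\qquad t=\lceil4KR^2\rceil,\qquad M=R^{R^2},\qquad\delta=\frac1{4M^2}.$$

The losses $x\mapsto-u\cdot x$ with $\|u\|_*=1$ are convex members of $\mathcal L$. For either choice of $K$, some algorithm learns them from $t$ examples with excess risk at most $2\sqrt{K/t}\le1/R$. Replacing its output by the mean of that output does not change a linear loss. This gives a $(t,R)$-learner.

Suppose that alternative (b) of Lemma 14 holds. We have $r=tR\le5R^5$ and $\log M=R^2\log R$. Lemmas 15 and 16 therefore produce an $(M,\Lambda)$-family with $\Lambda\le C\log R$. Lemma 12 then gives
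$$K\ge\frac{c\log M}{\Lambda^2}\ge\frac{cR^2}{\log R}\ge\frac{c\,C_0^2}{\log(4C_0)}\,K,$$
with $c$ independent of $C_0$. This is false when $C_0$ is large enough.

So alternative (a) holds. The distortion of the resulting polytope satisfies $(2R)^2\le CK\log K$. Its number of vertices satisfies
$$\log N\le C\big(R^2\log R+\log(2d)\big)\le CK\log^2K,$$
where the last step uses (i). ∎

## A Missing Proofs

### A.1 Proof of Lemma 13

Choose a linear map $T:\mathbb R^d\to\mathbb R^m$ with $\frac12\|\theta\|_2\le\|T^\top\theta\|_*\le\|\theta\|_2$ for all $\theta$. By duality, $\|Tx\|_2\le\|x\|$, and $T(B)$ contains the Euclidean ball of radius $1/2$.

Let $v_1,\dots,v_M$ be a maximal set of Euclidean unit vectors with pairwise inner products at most $1/2$. The caps $\{v:v\cdot v_j>1/2\}$ cover the sphere, and each has measure at most $e^{-m/8}$. So $M\ge\max\{2,e^{m/8}\}$. Choose $x_j\in B$ with $Tx_j=v_j/2$, and define
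$$f_z(x)=\min_y\Big[\max\big\{0,\ \max_{j\in z}(v_j\cdot y-\tfrac14)\big\}+\tfrac12\|y-Tx\|_2^2\Big].$$

This is a Moreau envelope composed with a linear contraction. It is therefore convex, nonnegative, $1$-Lipschitz and $1$-smooth. Taking $y=Tx$ shows that it vanishes at $0$, and at $x_j$ for $j\notin z$. For $j\in z$,
$$f_z(x_j)\ge\min_{s\ge0}\big[(\tfrac14-s)_++\tfrac12s^2\big]=\tfrac1{32}.\qquad∎$$

### A.2 Proof of Theorem 9

Always outputting $0$ gives $\mathrm{Opt}\le1$. By Lemmas 10, 12 and 13, it remains to bound $\sigma^2H$ from above and the dimension in (F4) from below. The Gaussian estimates for $\ell_p$ and Schatten norms are classical (see Figiel, Lindenstrauss and Milman, 1977).

**$\ell_p$ with $p\le2$.** Let $R=d^{1/q}$, and let $\nu$ be uniform on $\{\pm Re_i\}$. Every $x\in B$ has $\|x\|_1\le R$ and is the mean of
$$\rho=\Big(1-\frac{\|x\|_1}R\Big)\nu+\sum_{i:x_i\ne0}\frac{|x_i|}R\,\delta_{R\operatorname{sign}(x_i)e_i}.$$
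Always $\mathrm{KL}(\rho\|\nu)\le\log(2d)$. For $p>1$, the density $w=d\rho/d\nu$ satisfies $\|w\|_{L_p(\nu)}\le1+(2d)^{1/q}/R\le e$. Jensen's inequality then gives
$$\mathrm{KL}(\rho\|\nu)\le\frac1{p-1}\log\mathbb E_\nu w^p\le q.$$
So there is a $(2R,\min\{q,\log 2d\})$-scheme.

For the lower bound, $\|u\|_q\le\|u\|_2$. Form at least $d/(2k)$ disjoint blocks of $k=\min\{d,\lfloor e^q\rfloor\}$ coordinates. Keeping the largest entry of each block and applying Jensen's inequality,
$$\mathbb E\|g\|_q\ge c\,(d/2k)^{1/q}\sqrt{\log(2k)}\ge c\,d^{1/q}\sqrt{\min\{q,\log d\}}.$$

**$\ell_p$ with $p\ge2$.** Twice the convex hull of a $1/2$-net of $B$ contains $B$, and there is such a net with at most $5^d$ points. Hence $P\le Cd$. For the lower bound, use $\|u\|_q\le d^{1/q-1/2}\|u\|_2$ and $\mathbb E\|g\|_q\ge cd^{1/q}$.

**Schatten norms.** Let $\mathcal N$ be a $1/4$-net of the Euclidean sphere with at most $9^d$ points. Every matrix $W$ satisfies
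$$\|W\|_{S_q}\le d^{1/q}\|W\|_{\rm op}\le2d^{1/q}\max_{v,w\in\mathcal N}|v^\top Ww|.$$
Thus $B\subseteq2d^{1/q}\operatorname{conv}\{\pm vw^\top\}$, which gives $P\le Cd^{1+2/q}$. For the lower bound, $\|W\|_{S_q}\le\|W\|_F$, while a Gaussian matrix has
$$\mathbb E\|g\|_{S_q}\ge d^{1/q-1/2}\,\mathbb E\|g\|_F\ge cd^{1/2+1/q}.$$

**Symmetric norms.** By symmetry, $\|e_1+\dots+e_j\|=j/\phi(j)$. Let $A_j$ consist of the vectors with exactly $j$ nonzero entries, each equal to $\pm\phi(j)/j$. These are unit vectors, and $|A_j|\le(2d)^j$. For $j\le m$, averaging over $j$-element subsets of the support shows that
$$A_m\subseteq\frac{\phi(m)}{\phi(j)}\operatorname{conv}A_j.$$
Choose the best $j$ and replicate the vertex scheme $\lceil4\phi(m)^2/\phi(j)^2\rceil$ times. This gives a $(1,5\kappa\log 2d)$-scheme for $\operatorname{conv}A_m$.

The $m$th largest entry of $x\in B$ has absolute value at most $\phi(m)/m$. So the entries of ranks $m,\dots,2m-1$ form a vector in $\operatorname{conv}A_m$. Summing the schemes over powers of two $m\le d$ gives a scheme for $B$ with $\sigma^2H\le C\kappa\log^3d$.

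For the lower bound, restrict the dual norm to the first $m$ coordinates. Jensen's inequality gives $\mathbb E\|g\|_*\ge\sqrt{2/\pi}\,\phi(m)$. Let $u^*$ be the decreasing rearrangement of the absolute values of a Euclidean unit vector $u$. With sums taken over powers of two $j\le m$, we have $\sum_jj(u_j^*)^2\le2$. Hence
$$\|u\|_*\le\sum_ju_j^*\phi(j)\le\sqrt{2\log_2(2d)}\ \max_{j\le m}\frac{\phi(j)}{\sqrt j}.$$
For the best $m$, (F4) gives a $2$-Euclidean subspace of dimension at least $c\kappa/\log d$. ∎

## B On the Exponents in Theorem 8

For the $\ell_1$ norm, $K$ and $P$ are both of order $\log d$, so the bound $K\le CP$ is attained. The next lemma shows that the quadratic bound is also attained, up to logarithmic factors.

**Lemma 17.** *For arbitrarily large $k$, there is a norm for which all three constants are at most $Ck\log k$, while $P\ge ck^2$.*

*Proof.* For an integer $q\ge5$, let $p=q/(q-1)$, $k=4^q$ and $m=2^{q^2}$, so that $m^{1/q}=\sqrt k$. Give $\mathbb R^{2^k}\times\mathbb R^m$ the norm $\max\{\|x\|_1,\|y\|_p\}$.

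The first factor of the ball has a $(2,k+1)$-scheme. By Appendix A.2 and $k$-fold replication, the second has a $(2,kq)$-scheme. Adding them and applying Lemma 10 bounds the three constants by $Ckq$.

Now let $B\subseteq Q\subseteq RB$, where $Q$ has $N$ vertices. Since $Q$ is full-dimensional, $N\ge2^k$. If $R\ge\sqrt k/32$, this already gives $R^2\log N\ge ck^2$.

Suppose instead that $R<\sqrt k/32$. Let $s\in\{\pm1\}^m$ be uniform, and fix $y$ with $\|y\|_p\le1$. The $k^2$ largest entries of $y$ have total absolute value at most $k^{2/q}=16$. The other entries are each at most $k^{-2/p}$ in absolute value, so their squares sum to at most $k^{2-4/p}=256/k^2$. Hoeffding's inequality gives
$$\Pr(s\cdot y>32)\le e^{-k^2/2}.$$

Because $Q\supseteq B$, every $s$ has a vertex $(x,y)$ of $Q$ with $s\cdot y\ge\|s\|_q=\sqrt k$. For that vertex, $\|y/R\|_p\le1$ and $s\cdot(y/R)>32$. A union bound over the vertices yields $N\ge e^{k^2/2}$, and again $R^2\log N\ge ck^2$. ∎
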